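# The Exponential Cost of Last-Iterate Ordinal Learning against an I.I.D. Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Barakat (2026) showed that one pairwise comparison per round gives $O(\sqrt{dT})$ finite-resolution ordinal regret against any opponent. The same rule converges in the last iterate when all players use it in a suitably regular ordinal potential game. We study the last iterate when the opponent instead plays i.i.d. Actions lie in the unit ball of $\mathbb R^d$, and the learner's costs are convex, with nonvanishing gradients and Hessians bounded by the gradient norm. We prove that finding one action with expected ordinal regret at most $\varepsilon$ per round takes $\exp(\Omega(\min\{d,1/\varepsilon\}))$ queries. This holds for randomized algorithms with exact values and gradients, in a common-interest game with a strongly convex potential. Conversely, at any fixed noise level, $d^2(1/\varepsilon)^{O(\min\{d,1/\varepsilon\})}$ rounds of two noisy comparisons suffice. Hence, with two comparisons per round and $C\log T\le d\le T^{1/3}$, the optimal last-iterate rate lies between orders $1/\log T$ and $\log\log T/\log T$. So does the optimal average ordinal swap regret.

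## 1 Introduction

A regret bound is often a means of finding a good decision. If an opponent plays i.i.d. and the learner's costs are convex, the average of a no-regret sequence of actions is nearly a best response. The learner can then stop experimenting and play that action.

Barakat (2026) developed a regret theory for players who only observe which of two actions they prefer. Such feedback reveals the direction of a gradient but not its length, so the benchmark, *ordinal directional regret*, is built from normalized gradients. That paper's algorithm, comparison-normalized gradient play (CNGP), has two guarantees. Its finite-resolution regret is $O(\sqrt{dT})$ against any opponent (Theorem 5.1 there). In ordinal potential games satisfying pseudoconvexity and nondegeneracy conditions, it converges to the Nash set when every player runs it (Theorem 5.2 there).

A learner facing a fixed mixed strategy falls between these results. The second does not apply, and the first controls only the distribution of the learner's actions. We therefore ask:

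> *How long does it take to find a single action with small ordinal regret against an opponent who plays i.i.d.?*

The relevant object is the mean of the normalized gradients. A mean of gradients of convex functions is a monotone field, and normalization destroys this property. We quantify the loss. A mixture of $4n$ convex preferences can encode a hard $n$-dimensional fixed-point problem at amplitude $1/n$. In the other direction, the failure of monotonicity at each point is controlled by a matrix of trace one. These two facts lead to nearly matching bounds.

### 1.1 Contributions

We work on the unit ball, with convex costs satisfying $\nabla f\ne0$ and $\|\nabla^2f\|\le L\|\nabla f\|$.

**1. An exponential lower bound.** Already for $L=1$, finding an action with expected ordinal regret at most $\varepsilon$ per round requires $\exp(\Omega(\min\{d,1/\varepsilon\}))$ queries (Theorem 3.1). Even getting within a constant distance of a zero-regret action requires $\exp(\Omega(d))$ queries. The hard games have common interests and a strongly convex potential. The bounds survive access to numerical costs and gradients, so the obstacle lies in the benchmark itself.

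**2. A nearly matching algorithm.** With two comparisons per round, each correct with probability $\frac12+\nu$, such an action can be found in $d^2\nu^{-4}(L/\varepsilon)^{O(\min\{d,L^2/\varepsilon\})}$ rounds (Theorem 4.1). For fixed $L$, the exponent is optimal up to a factor $\log(1/\varepsilon)$. At fixed accuracy the cost is polynomial in the dimension, unlike for general Lipschitz fields.

**3. Last-iterate and swap-regret rates.** Take $L=1$, fixed $\nu$, two comparisons per round, and $C\log T\le d\le T^{1/3}$. We determine the optimal last-iterate rate and the optimal ordinal swap regret up to a factor $\log\log T$ (Corollary 5.1). In particular, the $O(\sqrt{dT})$ guarantee against constant deviations cannot be extended to $2$-Lipschitz deviations. Against those, every learner can be forced to incur regret $\Omega(T/\log T)$.

### 1.2 Related Work

**Learning from comparisons.** The benchmark and feedback model are those of Barakat (2026). A single smooth convex objective can be minimized with polynomially many comparisons (Saha et al., 2021; Scheinberg and Xiong, 2026; Richtárik and Mahran, 2026). This corresponds to an opponent who plays a pure action.

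**Directional equilibria.** If the opponent's actions are read as voters, a zero of the mean normalized gradient is a *directional equilibrium* (Chung and Duggan, 2018). The idea goes back to Hylland and Zeckhauser (1979); see also Benjamin et al. (2013). Garg et al. (2019) show, under a continuity condition, that limits of their local voting procedure are directional equilibria. They prove convergence for special utilities and describe the general case as open. We know of no earlier superpolynomial query lower bound for this problem, or upper bound with a dimension-free exponent for general regular convex costs. Our class differs from theirs in that no voter has a stationary point in the feasible set.

**Fixed-point lower bounds.** Hiding a fixed point at the end of a long path is due to Hirsch et al. (1989). Babichenko (2016) treats randomized algorithms, and Rubinstein (2016) uses codes to obtain Euclidean hardness. Our auxiliary map is a smooth variant of these constructions. It also uses a fan of triangles in the spirit of Lin and Sternfeld (1985), and the random-direction argument found in Carmon et al. (2020). Bernasconi et al. (2026) prove an exponential bound for nonconvex-nonconcave min-max problems. The new step here is an embedding into a mean of *convex* preferences, at nearly optimal amplitude. It is loosely analogous to Debreu's (1974) theorem on aggregate demand.

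**Distributions and swap regret.** For general fields, variational inequalities are known to become tractable when they need only hold in expectation (Zhang et al., 2025). We show that convex preferences do not close this gap. The swap-regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024) concern cardinal losses and use nonstationary adversaries. Ours uses an i.i.d. opponent.

## 2 Preference Feedback against an I.I.D. Opponent

**Notation.** We write $[n]=\{1,\dots,n\}$, $[a]_+=\max\{a,0\}$, and $e_i$ for coordinate vectors. Unlabelled norms are Euclidean or operator norms. The learner's action set $\mathcal X$ is the closed unit ball $\mathbb B_d$, and $\Pi$ is the projection onto it.

**Game and feedback.** An *instance* is a cost $J(x,\theta)$ together with a distribution $\pi$ of the opponent's action $\theta$. In round $t$, the learner chooses $x_t\in\mathcal X$ and the opponent independently draws $\theta_t\sim\pi$. A comparison of $a,b\in\mathcal X$ in that round returns
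$$\xi\,\operatorname{sgn}\big(J(a,\theta_t)-J(b,\theta_t)\big).$$
Here $\xi$ is a fresh random sign with $\mathbb P(\xi=1)=\frac12+\nu$, and $\nu\in(0,\frac12]$ is known.

**Assumption 2.1 ($L$-regularity).** For a known $L\ge1$ and every $\theta$ in the support of $\pi$, the function $f=J(\cdot,\theta)$ is $C^2$ near $\mathcal X$, and
$$\nabla f(x)\neq0,\qquad 0\preceq\nabla^2f(x)\preceq L\|\nabla f(x)\|\,I\qquad(x\in\mathcal X).$$

**Preference directions.** Define
$$D(x,\theta)=\frac{\nabla_xJ(x,\theta)}{\|\nabla_xJ(x,\theta)\|},\qquad \bar D(x)=\mathbb E_\pi D(x,\theta),\qquad \Sigma(x)=\mathbb E_\pi\big[D(x,\theta)D(x,\theta)^\top\big].$$
The Jacobian of $D(\cdot,\theta)$ is
$$\nabla D=(I-DD^\top)\,\nabla^2f/\|\nabla f\|.\tag{1}$$
Thus $D(\cdot,\theta)$ and $\bar D$ are $L$-Lipschitz.

**Benchmarks.** The *ordinal gap* of an action is
$$\operatorname{Gap}(x)=\max_{x'\in\mathcal X}\langle\bar D(x),x-x'\rangle=\langle\bar D(x),x\rangle+\|\bar D(x)\|.$$
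This is the expected ordinal regret per round of always playing $x$, against the best fixed deviation. It is also the learner's term in Barakat's ordinal coarse equilibrium residual, evaluated at $\delta_x\otimes\pi$. The gap is $3L$-Lipschitz, takes values in $[0,2]$, and has a zero by Brouwer's theorem. Its zeros need not minimize $\mathbb E_\pi J(\cdot,\theta)$, which preferences do not determine.

For a measurable deviation $\phi:\mathcal X\to\mathcal X$, let
$$\operatorname{Reg}_T(\phi)=\mathbb E\sum_{t=1}^T\langle D(x_t,\theta_t),x_t-\phi(x_t)\rangle=\mathbb E\sum_{t=1}^T\langle\bar D(x_t),x_t-\phi(x_t)\rangle.\tag{2}$$
The supremum over constant $\phi$ is ordinal directional regret, in pseudo-regret form. We call the supremum over all $\phi$ the *ordinal swap regret*.

## 3 An Exponential Lower Bound

### 3.1 Good Actions Are Hard to Find

We allow a stronger oracle than comparisons. A *query* at $x\in\mathcal X$ returns $J(x,\theta)$ and $\nabla_xJ(x,\theta)$ for all $\theta$. Two queries simulate a comparison. Any action that an algorithm plays or outputs is also counted as a query.

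**Theorem 3.1 (Query lower bound).** *There are absolute constants $c>0$ and $n_0$ such that, for all integers $d>n\ge n_0$, there is a random $1$-regular instance with the following properties.*

*(i) The opponent's action set is a full-dimensional simplex, and $\pi$ is uniform on $4n$ known vertices. The cost $J$ is $C^\infty$ and jointly strongly convex. On the support of $\pi$,*
$$\tfrac cnI\preceq\nabla_x^2J\preceq I,\qquad 1\le\|\nabla_xJ\|\le2.$$

*(ii) Each realization has a $2$-Lipschitz map $\phi:\mathcal X\to\mathcal X$ such that the following holds for every randomized algorithm. With probability at least $1-e^{-cn}$, each of its first $\lfloor e^{cn}\rfloor$ queries $\hat x$ satisfies*
$$\langle\bar D(x),x-\phi(\hat x)\rangle\ge\frac cn\qquad\text{for all }x\in\mathcal X\text{ with }\|x-\hat x\|\le c.\tag{3}$$

In particular, $\operatorname{Gap}(\hat x)\ge c/n$. Taking $n=\min\{d-1,\lceil c/\varepsilon\rceil-1\}$ shows that reaching gap $\varepsilon$ with probability $\frac12$ requires $\exp(\Omega(\min\{d,1/\varepsilon\}))$ queries, once this minimum exceeds an absolute constant. Taking $n=d-1$ shows that getting within distance $c$ of a zero of the gap requires $\exp(\Omega(d))$ queries. Local randomization does not help, because (3) can be averaged over any distribution supported near $\hat x$.

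If both players have cost $J$, then $J$ is an exact potential and its minimizer is the unique Nash equilibrium. The game meets the hypotheses of Barakat's last-iterate theorem. The only change is that one player uses a fixed mixed strategy.

The cardinal problem on these instances is easy. Projected stochastic gradient descent reaches expected distance $O(n/\sqrt T)$ from the minimizer of $\mathbb E_\pi J(\cdot,\theta)$ in $T$ steps (Nemirovski et al., 2009).

### 3.2 Mean Preference Fields Encode Fixed-Point Problems

Write $x=(y,w)\in\mathbb R^{d-1}\times\mathbb R$. For $B\ge1$, call a smooth map $h:\mathbb R^{d-1}\to\mathbb R^{d-1}$ *$B$-admissible* if $h_i\equiv0$ for $i>n$ and, on $\mathbb B_{d-1}$,
$$|h_i|\le n^{-1/2},\qquad\|\nabla h_i\|\le Bn^{-1/2},\qquad\|\nabla^2h_i\|\le Bn^{-1/2}.$$
Set $\beta=10^{-4}B^{-2}$, $\omega=4B\sqrt n$ and $\gamma=\beta/(\sqrt2\,n)$. For $i\in[n]$ and $s,s'\in\{\pm1\}$, define
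$$f_{i,s,s'}(y,w)=sy_i+s'w+\frac{\beta}{2n}\|y\|^2+\frac{w^2}{8}+2\beta ss'\,\frac{\sin(\omega w)}{\omega}\,h_i(y).\tag{4}$$

The average of these $4n$ costs is a quadratic that does not depend on $h$. On the hyperplane $w=0$, the last term changes the length of the gradient without changing its $y$-component. After normalization, the opposite pulls $\pm e_i$ no longer cancel, and their imbalance records $h_i(y)$.

**Proposition 3.1 (Embedding).** *Let $h$ be $B$-admissible. Every cost in (4) satisfies $\frac{\beta}{4n}I\preceq\nabla^2f\preceq I$ and $1\le\|\nabla f\|\le2$ on $\mathcal X$. If $n$ exceeds an absolute constant, the mean direction field $\bar D=(\bar D_y,\bar D_w)$ of the uniform mixture satisfies, on $\mathcal X$,*
$$\big\|\bar D_y(y,w)-\gamma\,(y-h(y))\big\|\le\frac{\gamma}{200}+\frac{2|w|}{\sqrt n},\qquad w\,\bar D_w(y,w)\ge\frac{w^2}{50}.\tag{5}$$

Appendix A proves the proposition and applies it to a map whose approximate fixed points lie at the end of a hidden chain.

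## 4 Nearly Optimal Learning from Two Comparisons per Round

### 4.1 A Trace-One Bound on Non-Monotonicity

The next inequality limits what any embedding can achieve.

**Lemma 4.1 (Non-monotonicity bound).** *In an $L$-regular instance, for all $x,x'\in\mathcal X$,*
$$\langle\bar D(x)-\bar D(x'),x-x'\rangle\ge-L^2\,(x-x')^\top\Sigma(x)\,(x-x').$$

The matrix $\Sigma(x)$ has trace one, so it has at most $L^2/\varepsilon$ eigenvalues above $\varepsilon/L^2$. It is evaluated only at $x$, so the learner can estimate it even when $x'$ is an unknown solution. This uses two comparisons against the same opponent action.

**Lemma 4.2 (Two-comparison estimator).** *Consider an $L$-regular instance, $x\in\mathcal X$ and $\tau\in(0,1]$. In $\lceil4d^2\nu^{-4}\tau^{-2}\rceil$ rounds of two comparisons, the learner can compute $\hat g$ and $\hat\Sigma\succeq0$ such that*
$$\operatorname{tr}\hat\Sigma=1,\qquad\mathbb E\|\hat g-\bar D(x)\|^2\le\tau^2,\qquad\mathbb E\|\hat\Sigma-\Sigma(x)\|_F^2\le\tau^2.$$

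### 4.2 Annealing along Preference Directions

Given $\varepsilon\in(0,\frac12]$, set
$$\lambda=\frac\varepsilon4,\qquad\eta=\frac{\lambda}{32L^4},\qquad\rho_k=\Big(1-\frac{\eta\lambda}2\Big)^k,\qquad\sigma_k^2=\frac{\eta\lambda\rho_k}{4},\qquad\bar\rho=\Big(\frac{\varepsilon}{24L}\Big)^2.$$
Let $K$ be the first index with $\rho_K\le\bar\rho$. A *trial* starts at $x^0=0$ and iterates, for $0\le k<K$,
$$x^{k+1}=\Pi\Big(x^k-\eta\,(\hat g_k+\lambda x^k)+\sigma_k\hat\Sigma_k^{1/2}\zeta_k\Big).\tag{6}$$
The $\zeta_k$ are independent standard Gaussian vectors. The pair $(\hat g_k,\hat\Sigma_k)$ is a fresh estimate at $x^k$ with accuracy $\tau=\lambda\bar\rho/(56L^2)$. The algorithm runs independent trials and returns the endpoint with the smallest estimated gap. When $d\le L^2/\varepsilon$, it tests the points of a net instead.

**Theorem 4.1 (Upper bound).** *For every $L$-regular instance and $\varepsilon\in(0,\frac12]$, the algorithm returns $x$ with $\operatorname{Gap}(x)\le\varepsilon$ with probability at least $1-\varepsilon$. It uses at most*
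$$\frac{d^2}{\nu^4}\Big(\frac L\varepsilon\Big)^{C\min\{d,\;L^2/\varepsilon\}}$$
*rounds of two comparisons, where $C$ is an absolute constant.*

The proof, in Appendix B, shifts the means of the $\zeta_k$ so as to cancel the negative term in Lemma 4.1. The shifted process contracts toward a solution, and the relative entropy of the shift is bounded independently of $d$. Steering a process by a change of measure is a familiar device in stochastic analysis; see Hairer (2002).

## 5 Last-Iterate and Swap-Regret Rates

On the unit ball, Theorem 5.1 of Barakat (2026) gives expected regret $O(\sqrt{dT}/\nu)$ against constant deviations. It is stated for a finite-resolution version of $D$ and permits any fixed comparison radius $\delta<T^{-1/2}$. In regular instances that version tends uniformly to $D$ as $\delta\to0$, by (9) below and the Lipschitz continuity of $D$. So, with a small enough radius, CNGP achieves $\operatorname{Reg}_T(\phi)=O(\sqrt{dT}/\nu)$ for all constant $\phi$. The next result shows what is lost on asking for more.

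**Corollary 5.1 (Optimal rates up to $\log\log T$).** *There are absolute constants $c_1,C_1>0$ such that the following hold for each fixed $\nu$ and all sufficiently large $T$.*

*(i) Let $d\ge C_1\log T$. For every learner making at most $T$ comparisons per round, there are a $1$-regular instance and a $2$-Lipschitz deviation $\phi$ with*
$$\mathbb E\min_{t\le T}\operatorname{Gap}(x_t)\ge\frac{c_1}{\log T},\qquad\operatorname{Reg}_T(\phi)\ge\frac{c_1T}{\log T}.$$

*(ii) Let $d\le T^{1/3}$. Some learner making two comparisons per round achieves, on every $1$-regular instance,*
$$\mathbb E\operatorname{Gap}(x_T)\le\frac{C_1\log\log T}{\log T},\qquad\sup_\phi\operatorname{Reg}_T(\phi)\le\frac{C_1T\log\log T}{\log T}.$$

## 6 Conclusion and Future Work

In high dimension, ordinal regret admits no efficient conversion from a good sequence of actions to one good action, even with strongly convex costs and an i.i.d. opponent. For $1$-regular costs, the exponent of the conversion cost is $\min\{d,1/\varepsilon\}$, up to a logarithmic factor. We have not removed that factor. We also do not know whether one comparison per round suffices for a dimension-free exponent, or whether such an exponent survives when gradients may vanish.

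## Appendix A. Proofs for Section 3: The Lower Bound

### A.1 Proof of Proposition 3.1

**Step 1: Regularity.** Fix $f=f_{i,s,s'}$ and write $f_w=\partial_wf$. Differentiating (4) gives
$$\nabla_yf=se_i+p\quad\text{with }\|p\|\le\frac{3\beta}{2n},\qquad f_w=s'+\frac w4+2\beta ss'\cos(\omega w)h_i(y).$$
Hence $\|\nabla_yf\|\in[0.99,1.01]$ and $|f_w|\in[0.74,1.26]$. With $N=\|\nabla f\|$, it follows that
$$1\le N\le2,\qquad\|\nabla_yf\|^2/N^2\ge\tfrac13.\tag{7}$$
The second derivatives satisfy
$$\frac{\beta}{2n}I\preceq\nabla_y^2f\preceq\frac{3\beta}{2n}I,\qquad\Big|f_{ww}-\frac14\Big|\le8\beta B\le\frac18,\qquad\|\nabla_yf_w\|\le\frac{2\beta B}{\sqrt n}.$$
By the choice of $\beta$, we have $\|\nabla_yf_w\|^2\le\frac14\cdot\frac\beta{2n}\cdot\frac18$. So, for any direction $(a,b)\in\mathbb R^{d-1}\times\mathbb R$,
$$2\,|b\,\langle\nabla_yf_w,a\rangle|\le\frac12\Big(\frac\beta{2n}\|a\|^2+\frac{b^2}8\Big).$$
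This yields $\frac\beta{4n}I\preceq\nabla^2f\preceq I$.

**Step 2: The field on $w=0$.** Here
$$\nabla f(y,0)=\Big(se_i+\frac\beta ny,\ \ s'(1+2\beta sh_i)\Big).$$
Its norm $N_{i,s}$ does not depend on $s'$, so $\bar D_w(y,0)=0$. Moreover $N_{i,s}^2=A_i+sb_i$, where
$$A_i=2+\frac{\beta^2}{n^2}\|y\|^2+4\beta^2h_i^2,\qquad b_i=4\beta h_i+\frac{2\beta}ny_i.$$
Both $A_i-2$ and $b_i$ are $O(n^{-1/2})$, with absolute implied constants. The mean value theorem gives
$$\frac1{N_{i,s}}=\frac{1+O(n^{-1/2})}{\sqrt2},\qquad\frac12\Big(\frac1{N_{i,+}}-\frac1{N_{i,-}}\Big)=-\frac{b_i}{4\sqrt2}\big(1+O(n^{-1/2})\big).$$
Substitute these into
$$\bar D_y(y,0)=\frac1{2n}\sum_{i\in[n]}\sum_{s=\pm1}\frac{se_i+\beta y/n}{N_{i,s}}.$$
For every $j\in[d-1]$, the $j$th coordinate is
$$\gamma\,(y_j-h_j)+O\big(\gamma n^{-1/2}(|y_j|+|h_j|)\big).$$
Since $\|y\|,\|h(y)\|\le1$, we obtain $\|\bar D_y(y,0)-\gamma(y-h(y))\|\le\gamma/200$ for large $n$.

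**Step 3: Leaving the hyperplane.** Let $D=(D_y,D_w)=\nabla f/N$. By (1) and (7),
$$\partial_wD_w=\frac{(1-D_w^2)f_{ww}-D_w\langle D_y,\nabla_yf_w\rangle}{N}\ge\frac12\Big(\frac1{24}-2\beta B\Big)\ge\frac1{50}.$$
Also,
$$\partial_wD_y=\frac{\nabla_yf_w}N-\frac{\langle D,\nabla f_w\rangle}{N^2}\,(se_i+p).$$
Since $\|\nabla f_w\|\le1$, this is a multiple of $e_i$ with coefficient in $[-1,1]$, plus a vector of norm at most $n^{-1/2}$. By orthogonality, the average of the first parts over $(i,s,s')$ also has norm at most $n^{-1/2}$. Hence $\|\partial_w\bar D_y\|\le2n^{-1/2}$.

Integrating both derivative bounds along the segment from $(y,0)$ to $(y,w)$, which lies in $\mathcal X$, proves (5). ∎

### A.2 A Chain Map

Let $\Delta_M$ be the probability simplex in $\mathbb R^M$.

**Lemma A.1.** *For every $M\ge4$ there is a map $H:\mathbb R^M\to\Delta_M$ such that:*

*(i) $\|H(z)-H(z')\|_1\le1000\|z-z'\|_\infty$.*

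*(ii) $H(z)$ depends only on $(\max\{z_k,\frac18\})_k$. If $z_k\le\frac18$ for all $k>j$, where $j\ge0$, then $H_k(z)=0$ for all $k>j+2$.*

*(iii) If $\|z-H(z)\|_\infty\le\frac18$, then $z_M\ge\frac38$.*

*Proof.* Put
$$a_k(z)=\Big[z_k-\max\Big\{\tfrac18,\ \max_{|l-k|\ge2}z_l\Big\}\Big]_+.$$
The support of $a$ is contained in two consecutive indices. Let $r=\sum_ka_k$ and $p=\sum_kka_k/r$, with $p=1$ if $r=0$.

Let $\Gamma:\mathbb R\to\Delta_M$ be the path with $\Gamma(k)=e_k$ for $k\in[M]$, affine between consecutive integers and constant on $(-\infty,1]$ and $[M,\infty)$. Define
$$\rho=\min\{8r,1\},\qquad\sigma=\min\{2,\max\{-2,32r-6\}\},\qquad H(z)=(1-\rho)e_1+\rho\,\Gamma(p+\sigma).$$
Thus $\sigma=-2$ when $r\le\frac18$, and $\sigma=2$ when $r\ge\frac14$. A weak peak is moved backward and a strong peak forward. Property (ii) is immediate.

*Proof of (i).* Use primes for quantities at $z'$. At most four coordinates of $a-a'$ are nonzero, so $\Delta:=\|a-a'\|_1\le8\|z-z'\|_\infty$.

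If the supports of $a$ and $a'$ are disjoint, then $r+r'=\Delta$. In this case $\|H-H'\|_1\le2\rho+2\rho'\le16\Delta$.

Otherwise both supports, and $p'$, lie in an interval of length two. Then
$$r|p-p'|=\Big|\sum_k(k-p')(a_k-a'_k)\Big|\le2\Delta.$$
Since $\Gamma$ is $2$-Lipschitz into $\ell_1$,
$$\|H-H'\|_1\le2|\rho-\rho'|+2\rho|p-p'|+2|\sigma-\sigma'|\le(16+32+64)\Delta.$$
Both cases give (i).

*Proof of (iii).* Suppose first that $r<\frac18$. We claim $H=e_1$, which is clear if $r=0$. Otherwise let $k$ be the largest index with $a_k>0$. Then $z_k>\frac18$, so $H_k>0$. But $p+\sigma\le k-2$, so $H$ is supported on indices at most $\max\{1,k-2\}$. This forces $k=1$ and $H=e_1$. It follows that $z_1\ge\frac78$ and all other coordinates are at most $\frac18$. Hence $a_1\ge\frac34$, a contradiction.

So $r\ge\frac18$ and $H=\Gamma(p+\sigma)$. Choose $k$ with $H_k\ge\frac12$. Then $z_k\ge\frac38$, and $z_l\le\frac18$ whenever $|l-k|\ge2$. Therefore $a_k\ge\frac14$, which gives $\sigma=2$ and $p\ge k-1$. Thus $p+\sigma\ge k+1$. This is compatible with $H_k>0$ only if $k=M$. ∎

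### A.3 Smoothing and Hiding the Chain

Fix a $C^\infty$ probability density supported in $[-\frac1{16000},\frac1{16000}]$. Let $\zeta\in\mathbb R^M$ have independent coordinates with this density, and put $\tilde H(z)=\mathbb EH(z+\zeta)$. Then $\tilde H:\mathbb R^M\to\Delta_M$ is smooth and has the following properties.

- **(H1)** $\|\tilde H(z)-H(z)\|_1\le\frac1{16}$.
- **(H2)** Each partial derivative of order one or two has $\ell_1$ norm at most an absolute constant $B_0\ge1$.
- **(H3)** Lemma A.1(ii) holds for $\tilde H$, with $\frac19$ in place of $\frac18$.

Properties (H1) and (H3) follow from Lemma A.1. For (H2), move the derivatives onto the density.

For vectors $u_1,\dots,u_M\in\{\pm n^{-1/2}\}^n\times\{0\}^{d-1-n}$, define
$$z(y)=(\langle u_k,y\rangle)_{k\in[M]},\qquad h(y)=\sum_{k=1}^M\tilde H_k(z(y))\,u_k.\tag{8}$$
Call the vectors *incoherent* if $|\langle u_k,u_l\rangle|\le\frac1{200}$ for all $k\ne l$.

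**Lemma A.2.** *For incoherent vectors, $h$ is $B$-admissible with $B=200^2B_0$. Moreover, $\|y-h(y)\|\ge\frac1{20}$ whenever $\langle u_M,y\rangle<\frac38$.*

*Proof.* The bound $|h_i|\le n^{-1/2}$ holds because $h$ is a convex combination of the $u_k$.

Let $\|y\|\le1$, and suppose that $m$ indices satisfy $z_k(y)>\frac1{10}$. Summing the corresponding vectors gives $m/10\le\sqrt{m+m^2/200}$, so $m\le200$. By (H3), $\tilde H$ depends only on these coordinates near $z(y)$. The chain rule and (H2) give the derivative bounds.

If $\|y-h(y)\|<\frac1{20}$, incoherence and (H1) imply, for every $k$,
$$|z_k(y)-H_k(z(y))|\le\tfrac1{20}+\tfrac1{200}+\tfrac1{16}<\tfrac18.$$
Lemma A.1(iii) then gives $\langle u_M,y\rangle\ge\frac38$. ∎

**Lemma A.3.** *Draw the $u_k$ independently and uniformly. Suppose an algorithm adaptively chooses $y_1,\dots,y_Q\in\mathbb B_{d-1}$ and receives $h$ and its Jacobian at each point. If $M\ge2Q$, then*
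$$\mathbb P\Big(\max_{q\le Q}\langle u_M,y_q\rangle>\tfrac1{10}\Big)\le QMe^{-n/200}.$$

*Proof.* Fix the algorithm's random seed, and extend its rule arbitrarily to all answer sequences. Let $h^{(j)}$ be the map (8) with $u_{j+1},\dots,u_M$ replaced by zero. Consider an auxiliary run in which query $q$ is answered using $h^{(2q)}$.

The $q$th query $\tilde y_q$ of this run depends only on $u_1,\dots,u_{2q-2}$. For each $k>2q-2$, Hoeffding's inequality gives
$$\mathbb P\big(\langle u_k,\tilde y_q\rangle>\tfrac1{10}\big)\le e^{-n/200}.$$
Suppose that none of these at most $QM$ events occurs. By (H3), $h=h^{(2q)}$ near $\tilde y_q$ for every $q$. By induction, the true and auxiliary runs coincide. The conclusion follows because $M>2q-2$ for every $q\le Q$. ∎

### A.4 Proof of Theorem 3.1

**Step 1: The random instance.** Take $Q=\lceil e^{10^{-6}n}\rceil$ and $M=2Q$. By Hoeffding's inequality, independent uniform vectors fail to be incoherent with probability at most $M^2e^{-n/80000}$. This is at most $\frac12$ for large $n$. Draw the vectors conditioned on incoherence, define $h$ by (8), and list the costs (4) as $f_1,\dots,f_{4n}$.

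Let $f_0(y,w)=\frac\beta{2n}\|y\|^2+\frac{w^2}8$. On the simplex $\{\theta\in\mathbb R^{4n}_+:\sum_j\theta_j\le1\}$, set
$$J(x,\theta)=f_0(x)+\sum_{j=1}^{4n}\theta_j\big(f_j(x)-f_0(x)\big)+\frac{100n^2}\beta\|\theta\|^2.$$
The two diagonal blocks of its Hessian are at least $\frac\beta{4n}I$ and $\frac{200n^2}\beta I$. The mixed block has $4n$ columns of norm at most $3$, so its squared norm is at most $36n$. Since $36n<\frac\beta{4n}\cdot\frac{200n^2}\beta$, the cost $J$ is jointly strongly convex.

Let $\pi$ be uniform on $e_1,\dots,e_{4n}$. The cost $J(\cdot,e_j)$ differs from $f_j$ by a constant. Proposition 3.1 therefore gives $1$-regularity and part (i).

**Step 2: The end of the chain stays hidden.** A query at $\hat x=(\hat y,\hat w)$ can be answered from $h$ and its Jacobian at $\hat y$. Conditioning on incoherence at most doubles the probability in Lemma A.3. Hence, for large $n$, with probability at least $1-e^{-n/400}$ all of the first $Q$ queries satisfy $\langle u_M,\hat y\rangle\le\frac1{10}$.

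**Step 3: The deviation.** Put $\alpha=\beta/200$ and
$$\phi(y,w)=\big((1-\alpha)y+\alpha h(y),\,0\big).$$
This maps $\mathcal X$ into itself. Since $h$ is $B$-Lipschitz on the ball, $\phi$ is $2$-Lipschitz.

Let $\hat x$ be a query as in Step 2, and let $x=(y,w)\in\mathcal X$ satisfy $\|x-\hat x\|\le\alpha/400$. Then $\langle u_M,y\rangle<\frac38$. By Lemma A.2, $g=y-h(y)$ has norm at least $\frac1{20}$.

Write $x-\phi(\hat x)=(v,w)$. Since $x-\phi(x)=(\alpha g,w)$,
$$\|v-\alpha g\|\le\frac\alpha{200}\le\frac{\alpha\|g\|}{10}.$$
So $\langle g,v\rangle\ge0.9\,\alpha\|g\|^2$ and $\|v\|\le1.1\,\alpha\|g\|$. Using (5), $\frac1{200}\le\frac{\|g\|}{10}$, and $2|w|\|v\|/\sqrt n\le w^2/50+50\|v\|^2/n$, we obtain
$$\begin{aligned}\langle\bar D(x),x-\phi(\hat x)\rangle&\ge\gamma\langle g,v\rangle-\frac\gamma{200}\|v\|-\frac{2|w|\|v\|}{\sqrt n}+\frac{w^2}{50}\\&\ge\alpha\|g\|^2\Big(0.9\,\gamma-0.11\,\gamma-\frac{60.5\,\alpha}n\Big).\end{aligned}$$
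Here $60.5\,\alpha/n\le0.43\,\gamma$. The right side is therefore at least $\alpha\gamma/1200$, which is an absolute constant divided by $n$. Choosing $c$ small enough proves (ii). ∎

## Appendix B. Proofs for Section 4: The Upper Bound

### B.1 Proof of Lemma 4.1

Fix $\theta$ and let $z=x-x'$. For $s\in[0,1]$, put $u(s)=\langle D(x'+sz,\theta),z\rangle$. Along this segment, $A=\nabla^2f/\|\nabla f\|$ satisfies $0\preceq A\preceq LI$. By (1),
$$u'=z^\top Az-uD^\top Az=\Big(z-\frac u2D\Big)^{\!\top}A\Big(z-\frac u2D\Big)-\frac{u^2}4D^\top AD\ge-\frac L4u^2.$$

Let $a=u(1)$. We claim that $u(0)\le a+L^2a^2$. If $La\ge2$, this follows from $u(0)\le\|z\|\le2$.

Otherwise define $v(s)=a/(1-La(1-s)/4)$. Its denominator is at least $\frac12$, and it solves $v'=-Lv^2/4$ with $v(1)=a$. The function
$$(u(s)-v(s))\exp\Big(\frac L4\int_0^s(u+v)\Big)$$
is nondecreasing and vanishes at $s=1$. Hence $u(0)\le v(0)\le a+La^2/2$, proving the claim.

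The claim says that $\langle D(x,\theta)-D(x',\theta),z\rangle\ge-L^2\langle D(x,\theta),z\rangle^2$. Averaging over $\theta$ finishes the proof. ∎

### B.2 Proof of Lemma 4.2

The vector estimator and its bias bound follow Saha et al. (2021) and Barakat (2026). Let $U$ be uniform on the unit sphere and $\kappa_d=\mathbb E|U_1|$. Hölder's inequality and $\mathbb EU_1^4\le3/d^2$ give $\kappa_d\ge(3d)^{-1/2}$.

Compare the feasible points $(1-\delta)x\pm\delta U$. Let $S$ be the true sign and $Y=\xi S$ the observed one, and put $\hat D=YU/(2\nu\kappa_d)$. Then $\|\hat D\|\le\sqrt d/\nu$, and
$$D^\delta:=\mathbb E[\hat D\mid\theta]=\kappa_d^{-1}\,\mathbb E[SU\mid\theta].$$
Testing against unit vectors shows that $\|D^\delta\|\le1$.

Write $D=D(x,\theta)$. The compared segment lies within $2\delta$ of $x$, so $S=\operatorname{sgn}\langle D,U\rangle$ whenever $|\langle D,U\rangle|>2L\delta$. In all cases, $S\langle D,U\rangle\ge|\langle D,U\rangle|-4L\delta$. Therefore $\langle D^\delta,D\rangle\ge1-4L\delta/\kappa_d$, and
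$$\|D^\delta-D\|^2\le8L\delta/\kappa_d.\tag{9}$$

Choose $\delta=\kappa_d\tau^2/(128L)$, so that $\|D^\delta-D\|\le\tau/4$. In each round, form two copies $\hat D,\hat D'$ that are independent given $\theta$. Then $\hat D\hat D'^\top$ has conditional mean $D^\delta(D^\delta)^\top$, which is within $\tau/2$ of $DD^\top$ in Frobenius norm.

Average $\hat D$ and $\hat D\hat D'^\top$ over the stated number of rounds. Each average has bias at most $\tau/2$ and variance at most $\tau^2/4$. Finally, project the matrix average in Frobenius norm onto the symmetric positive semidefinite matrices of trace one. This closed convex set contains $\Sigma(x)$, so the error does not increase. ∎

### B.3 Proof of Theorem 4.1

**Step 1: A target.** Let $V(x)=\bar D(x)+\lambda x$. By Brouwer's theorem, there is a point $x^\star=\Pi(x^\star-\eta V(x^\star))$. It satisfies $\langle V(x^\star),x^\star-x'\rangle\le0$ for all $x'\in\mathcal X$, so $\operatorname{Gap}(x^\star)\le\lambda$. Since the gap is $3L$-Lipschitz, the event
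$$E=\{\|x^K-x^\star\|\le\varepsilon/(12L)\}$$
implies $\operatorname{Gap}(x^K)\le\varepsilon/2$.

**Step 2: A shifted process.** Let $\mathbb P$ be the law of a trial and put $z_k=x^k-x^\star$. Define another law $\mathbb Q$ by keeping the recursion (6) and the conditional laws of the estimates, but drawing
$$\zeta_k\sim\mathcal N\Big(-\frac{2L^2\eta}{\sigma_k}\hat\Sigma_k^{1/2}z_k,\ I\Big)$$
given the past and the current estimates. This law is used only in the analysis.

Let $\chi_k=\hat g_k-\bar D(x^k)$ and
$$W_k=V(x^k)-V(x^\star)+2L^2\hat\Sigma_kz_k+\chi_k.$$
Projection is nonexpansive and $\operatorname{tr}\hat\Sigma_k=1$, so
$$\mathbb E_{\mathbb Q}\|z_{k+1}\|^2\le\mathbb E_{\mathbb Q}\|z_k-\eta W_k\|^2+\sigma_k^2.$$
By Lemma 4.1 and $\|z_k\|\le2$,
$$\langle W_k,z_k\rangle\ge\lambda\|z_k\|^2+L^2z_k^\top\hat\Sigma_kz_k-4L^2\|\hat\Sigma_k-\Sigma(x^k)\|-2\|\chi_k\|.$$
Also $\|W_k\|\le4L^2\|z_k\|+\|\chi_k\|$. By the choice of $\eta$,
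$$\eta^2\|W_k\|^2\le\eta\lambda\|z_k\|^2+2\eta^2\|\chi_k\|^2.$$

Set $m_k=\mathbb E_{\mathbb Q}\|z_k\|^2$ and $q_k=\mathbb E_{\mathbb Q}[z_k^\top\hat\Sigma_kz_k]\ge0$. Lemma 4.2 applies conditionally under $\mathbb Q$. The estimation errors thus contribute at most $14\eta L^2\tau=\eta\lambda\bar\rho/4$. Since $\bar\rho\le\rho_k$ for $k<K$, we obtain
$$m_{k+1}+2\eta L^2q_k\le(1-\eta\lambda)m_k+\frac{\eta\lambda}2\rho_k.\tag{10}$$
As $m_0\le1$, induction gives $m_k\le\rho_k$ for all $k\le K$. Markov's inequality then yields $\mathbb Q(E)\ge\frac34$.

**Step 3: The cost of the shift.** Dividing (10) by $\rho_{k+1}$, and using $\rho_{k+1}\le\rho_k$, gives
$$\frac{m_{k+1}}{\rho_{k+1}}+\frac{2\eta L^2q_k}{\rho_k}\le\frac{m_k}{\rho_k}+\eta\lambda.$$
Summing over $k$,
$$\sum_{k<K}\frac{2\eta L^2q_k}{\rho_k}\le1+K\eta\lambda\le2+4\log\frac{24L}\varepsilon.$$
The chain rule for relative entropy now gives
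$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_{k<K}\frac{2L^4\eta^2q_k}{\sigma_k^2}=\frac{4L^2}\lambda\sum_{k<K}\frac{2\eta L^2q_k}{\rho_k}\le\frac{16L^2}\varepsilon\Big(2+4\log\frac{24L}\varepsilon\Big).$$
By data processing, $\mathbb Q(E)\log(1/\mathbb P(E))\le\operatorname{KL}(\mathbb Q\,\|\,\mathbb P)+\log2$. Hence
$$\mathbb P(E)\ge p:=(L/\varepsilon)^{-C'L^2/\varepsilon}$$
for an absolute constant $C'$.

**Step 4: Selection.** If $d>L^2/\varepsilon$, take as candidates the endpoints of $R=\lceil p^{-1}\log(2/\varepsilon)\rceil$ independent trials. Otherwise take an $\varepsilon/(6L)$-net of $\mathcal X$, of size $R\le(18L/\varepsilon)^d$. In either case, with probability at least $1-\varepsilon/2$, some candidate has gap at most $\varepsilon/2$.

At each candidate $x$, apply Lemma 4.2 with squared accuracy $\varepsilon^3/(128R)$, and compute the score $\langle\hat g,x\rangle+\|\hat g\|$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon/2$ every $\hat g$ is within $\varepsilon/8$ of its target. All scores are then within $\varepsilon/4$ of the true gaps. So the candidate with the smallest score has gap at most $\varepsilon$.

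Both $K$ and $1/\tau$ are polynomial in $L/\varepsilon$. The total number of rounds is therefore at most $d^2\nu^{-4}R^2(L/\varepsilon)^{O(1)}$, which gives the stated bound. ∎

## Appendix C. Proof for Section 5: Corollary 5.1

**Proof of (i).** Let $c$ be the constant of Theorem 3.1 and put $n=\lceil c^{-1}\log(3T^2)\rceil$. For large $C_1$ and $T$, we have $d>n\ge n_0$. The interaction can be simulated with at most $T(2T+1)\le e^{cn}$ queries, including the played actions. The opponent's draws and the comparison noise become part of the algorithm's randomness.

By Theorem 3.1 and averaging, there is a fixed instance on which, with probability at least $1-e^{-cn}$,
$$\operatorname{Gap}(x_t)\ge\langle\bar D(x_t),x_t-\phi(x_t)\rangle\ge c/n\qquad\text{for all }t\le T.$$
Gaps are nonnegative, and each summand in (2) is at least $-2$. Since $e^{-cn}\le1/(3T^2)$, both lower bounds follow.

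**Proof of (ii).** Take $\varepsilon=C_2\log\log T/\log T$, with $C_2$ large enough that $(1/\varepsilon)^{C/\varepsilon}\le T^{1/6}$. The algorithm of Theorem 4.1 then finishes within $\nu^{-4}T^{5/6}<T$ rounds. Play its output in all later rounds.

This action has expected gap at most $3\varepsilon$. By (2), for every $\phi$,
$$\operatorname{Reg}_T(\phi)\le\mathbb E\sum_{t=1}^T\operatorname{Gap}(x_t)\le2\nu^{-4}T^{5/6}+3\varepsilon T\le4\varepsilon T$$
for all sufficiently large $T$. ∎
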